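# First-order minimality without convex models: successive abs-linearization for a class of nonconvex functionals on $L^p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We study the quadratic overestimation method SALMIN for objectives $\varphi(v)=F(v)+\int_\Omega g(x,v(x))\,\mathrm dx$ with a bounded level set in the scalar space $L^p(\Omega)$, $1<p<\infty$. Here $F$ is sequentially weakly continuous and $g\geqslant0$ is a Carathéodory function with $p$-growth. Neither $F$, nor $g$, nor the second order local model has to be convex or smooth. We add an explicit splitting step to the method and, for $p<2$, a truncated quadratic penalty. For locally Lipschitz continuous $\varphi$, every weak cluster point is then first-order minimal. If $g(x,\cdot)$ is nowhere affine and satisfies a radial growth condition, the cluster points are strong ones, and if moreover $F$ is convex, the whole sequence converges in norm. Both modifications can be dropped for convex $g$ and, if $p=2$, for piecewise convex $g$. Counterexamples show that the splitting step cannot be dropped in general, and that convexity of the model alone does not imply first-order minimality.

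**KEYWORDS** Abs-linearization; quadratic overestimation method; first-order minimality; nonconvex integral functionals; Young measures

**MATHEMATICS SUBJECT CLASSIFICATIONS** 49J52; 49J45; 65K10; 90C26

## 1. Introduction and motivation

A function $\varphi$ of finitely many variables that is composed of smooth operations and absolute values has a piecewise linear model $\varphi_{loc}$ with an error of second order. Successive abs-linear minimization (SALMIN) is the iteration
$$v_{k+1}=v_k+\operatorname*{arg\,min}_{\Delta v}\{\varphi_{loc}(v_k;\Delta v)+q\|\Delta v\|^2\}.$$
Its cluster points are first-order minimal, whether the models are convex or not [1, 2]. Walther, Weiß, Griewank and Schmidt [3] carried the method over to $L^p(\Omega)$. Their main result [3, Theorem 3.7] states that weak cluster points are first-order minimal if all models are convex. This hypothesis excludes concave kinks and typical nonsmooth state equations. Moreover, the statement needs some additional compactness, as Example 2.2 shows.

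The difficulty is the passage to a weak limit. For strong cluster points, Drusvyatskiy, Ioffe and Lewis [4] prove stationarity for general Taylor-like models. The closest results on weak cluster points concern the proximal gradient method for $F+G$, where $F$ has a Lipschitz continuous gradient with a compactness property. Azmi and Bernreuther [5] obtain stationarity for convex $G$, and Wachsmuth [6] treats the $L^0$ cost. For a class of nonconvex integral functionals $G$, Natemeyer and Wachsmuth [7] show that weak cluster points satisfy a partly convexified inclusion. They obtain stationarity itself and strong convergence under further conditions, and they leave the inequality $\varphi(v_*)\leqslant\lim\varphi(v_k)$ unproved in general.

We consider sums of a weakly continuous functional and a scalar integral functional, both possibly nonsmooth and nonconvex. Such objectives need not be weakly lower semicontinuous and may have no minimizer. We supplement SALMIN by a splitting step that uses only values of the integrand and of $\varphi$, and by a further penalty if $p<2$. For locally Lipschitz continuous $\varphi$ with a bounded level set, Theorem 3.5 then gives first-order minimality of all weak cluster points and $\varphi(v_*)\leqslant\lim\varphi(v_k)$. The optimality condition is not convexified, no condition is imposed on the shape of the integrand or of the model, and the subproblems need not have minimizers. For nowhere affine integrands with radial growth we also obtain compactness in norm, and convergence of the whole sequence if $F$ is convex. In contrast to [6, 7], our integrands are finite and continuous in the control.

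Two ingredients have earlier sources. The use of summable steps to exclude infinitely many jumps across a gap is taken from [6, 7], and a related effect in viscoelasticity is studied in [8]. Replacing a function by a rapid oscillation is the classical chattering construction [9], which also underlies rounding methods in optimal control [10]. Our contribution is a rule for chattering on local windows with a guaranteed gain. It creates a gap inside every interval on which the integrand is not convex.

Section 2 introduces the objectives and their models. Section 3 contains the algorithm and the main theorem. In Section 4 we prove that the splitting step is needed. Section 5 treats a control problem with a nonsmooth state equation, and Section 6 concludes.

## 2. The function class and the local models

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $V=L^p(\Omega)$, $1<p<\infty$, with norm $\|\cdot\|$. The letter $C$ denotes positive constants that may change from line to line.

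**Definition 2.1 (First-order Minimality):** A function $\varphi:V\to\mathbb R$ is *first-order minimal* at $v_*$ if
$$\liminf_{t\to0_+}\frac{\varphi(v_*+th)-\varphi(v_*)}{t}\geqslant0\quad\text{for all }h\in V. \tag{1}$$

For directionally differentiable $\varphi$ this is [3, Definition 2.5]. The hypotheses of [3, Theorem 3.7] do not guarantee that such a point exists.

**Example 2.2:** On $V=L^2(0,1)$ let
$$\varphi(v)=\frac12\int_0^1x\,(v(x)-1)^2\,\mathrm dx+\frac12\|v\|^2-2\sqrt{1+\|v\|^2}.$$
This function is coercive and has a globally Lipschitz continuous gradient. Its linearization is therefore a convex model that satisfies [3, Assumptions 2.6 and 3.1]. The equation $\nabla\varphi(v)=0$ reads
$$(x+\lambda)v(x)=x,\qquad\lambda=1-2(1+\|v\|^2)^{-1/2}\in[-1,1).$$
For $\lambda<0$ it has no solution in $L^2(0,1)$. For $\lambda\geqslant0$ it gives $0\leqslant v\leqslant1$, and hence $\lambda\leqslant1-\sqrt2$, a contradiction. So the SALMIN iterates have weak cluster points, but none of them is first-order minimal. The step that fails in the proof of [3, Theorem 3.7] is the replacement of the base point $v_k$ of the model by its weak limit.

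We therefore impose the following structure, which is typical for optimal control.

**Assumption 2.3 (Objective):** One has $\varphi=F+G$ with $G(v)=\int_\Omega g(x,v(x))\,\mathrm dx$. The functional $F:V\to\mathbb R$ is sequentially weakly continuous. The function $g:\Omega\times\mathbb R\to\mathbb R$ is a Carathéodory function with
$$0\leqslant g(x,u)\leqslant g_0(x)+C|u|^p,\qquad g_0\in L^1(\Omega).$$
For the initial point $v_0$, the set $\mathcal N_0=\{v:\varphi(v)\leqslant\varphi(v_0)\}$ is bounded.

Then $\varphi$ is continuous. It is bounded below on $\mathcal N_0$, because closed balls of $V$ are weakly sequentially compact.

**Assumption 2.4 (Local Model):** For every $v\in\mathcal N_0$ a function $\varphi_{loc}(v;\cdot):V\to\mathbb R$ is given. There are constants $M$ and $\bar q(r)$, $r>0$, independent of $v$, such that
$$\begin{aligned}|\varphi(v+e)-\varphi_{loc}(v;e)|&\leqslant\bar q(r)\|e\|^2&&\text{if }\|e\|\leqslant r,\\ \varphi_{loc}(v;e)&\geqslant\varphi(v)-M(1+\|e\|)&&\text{for all }e\in V.\end{aligned}$$

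This holds if [3, Assumption 2.6] is valid on every ball and the Lipschitz constants of the models are bounded on $\mathcal N_0$. The next condition is used only for the statements on norm convergence.

**Assumption 2.5 (Nondegenerate Integrand):** For almost all $x$, the function $g(x,\cdot)$ is affine on no interval of positive length. There are $\alpha>0$ and $R\in L^p(\Omega)$ with
$$g(x,(1-t)u)\leqslant g(x,u)-\alpha t|u|^p\quad\text{for }|u|\geqslant R(x),\ 0\leqslant t\leqslant\tfrac12. \tag{2}$$

Condition (2) holds for $g(u)=c|u|^p+\psi(u)$ with $c>0$ if $\psi$ is Lipschitz continuous or a nondecreasing function of $|u|$.

## 3. Quadratic overestimation with a splitting step

We number the intervals
$$[(j-1)2^{-i},(j+1)2^{-i}],\qquad i=0,1,2,\dots,\quad j\in\mathbb Z,\ |j|\leqslant4^i,$$
in the order of increasing $i$ and call them $I_n=[a_n,b_n]$. Then $|I_n|\leqslant2$ and $|I_n|\to0$. The height of $g$ above its secant on $I_n$, and its value at the midpoint, are
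$$d_n(x,u)=g(x,u)-\frac{b_n-u}{b_n-a_n}\,g(x,a_n)-\frac{u-a_n}{b_n-a_n}\,g(x,b_n),\qquad\theta_n(x)=d_n\Big(x,\frac{a_n+b_n}2\Big).$$
Define the open sets
$$O_n(x)=\{u\in(a_n,b_n):d_n(x,u)>\theta_n(x)/2\}\quad\text{if }\theta_n(x)>0,$$
and $O_n(x)=\emptyset$ otherwise.

Given $w\in V$, let $n(x)$ be the smallest $n$ with $w(x)\in O_n(x)$, and $n(x)=\infty$ if there is none. This function is measurable. On $E=\{x:n(x)<\infty\}$ put $\varrho(x)=(b_{n(x)}-w(x))/|I_{n(x)}|$. For $m\in\mathbb N$ define
$$(T_mw)(x)=\begin{cases}a_{n(x)}&\text{if }x\in E\text{ and }mx_1-\lfloor mx_1\rfloor<\varrho(x),\\ b_{n(x)}&\text{for all other }x\in E,\\ w(x)&\text{if }x\notin E,\end{cases}$$
where $x_1$ is the first coordinate of $x$. The predicted gain of this splitting is
$$\Gamma(w)=\int_Ed_{n(x)}(x,w(x))\,\mathrm dx.$$

**Lemma 3.1:** *Under Assumption 2.3, for every $w\in V$ and all sufficiently large $m$,*
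$$\varphi(T_mw)\leqslant\varphi(w)-\tfrac12\Gamma(w). \tag{3}$$

**Proof:** If $\Gamma(w)=0$, then $E$ is a null set and $T_mw=w$. Let $\Gamma(w)>0$. The indicator functions of the sets $\{x\in E:mx_1-\lfloor mx_1\rfloor<\varrho(x)\}$ converge weakly* to $\varrho$ in $L^\infty(E)$. For simple $\varrho$ this is the Riemann–Lebesgue lemma, and the general case follows by uniform approximation of $\varrho$ from above and below. The functions $g(x,a_{n(x)})$ and $g(x,b_{n(x)})$ are integrable over $E$, since $|I_n|\leqslant2$. Hence $T_mw\rightharpoonup w$ and $G(T_mw)\to G(w)-\Gamma(w)$. Weak continuity of $F$ gives $\varphi(T_mw)\to\varphi(w)-\Gamma(w)$. ■

Thus a suitable $m$ is found with finitely many evaluations of $\varphi$. To state the method, set
$$J(e)=\int_\Omega\min\{|e|^2,1\}\,\mathrm dx,\qquad\hat q(v,e)=\frac{2\,|\varphi(v+e)-\varphi_{loc}(v;e)|}{\|e\|^2},\qquad\hat q(v,0)=0.$$

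---

**Algorithm 1** SALMIN with splitting

**Require:** $v_0\in V$, $q^0>0$, $\tau>0$, $\vartheta\geqslant0$, and $\varepsilon_k\geqslant0$ with $\sum_k\varepsilon_k<\infty$.

For $k=0,1,2,\dots$:

1. With $Q_k(e)=\varphi_{loc}(v_k;e)+\frac12(1+\tau)q^k\|e\|^2+\vartheta J(e)$, find $\Delta v_k$ such that
$$Q_k(\Delta v_k)\leqslant\min\{\varphi(v_k),\ \inf Q_k+\varepsilon_k\}.$$
2. If $\Delta v_k=0$ or $\varphi(v_k+\Delta v_k)<\varphi(v_k)$, set $w_k=v_k+\Delta v_k$ and $q^{k+1}=\max\{q^k,\hat q(v_k,\Delta v_k)\}$. Otherwise set $w_k=v_k$ and $q^{k+1}=\max\{(1+\tau)q^k,\hat q(v_k,\Delta v_k)\}$.
3. Set $v_{k+1}=T_mw_k$, with any $m$ for which (3) holds at $w_k$.

---

Under Assumption 2.4, Step 1 is always possible if $\varepsilon_k>0$. We write $\Gamma_k=\Gamma(w_k)$. The variant *without splitting* takes $v_{k+1}=w_k$, and we then set $\Gamma_k=0$. For $\vartheta=\varepsilon_k=0$ this variant is the method of [3], apart from its stopping test and the factor 2 in $\hat q$. That factor is the normalization used in the descent estimate [3, Equation (16)].

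**Assumption 3.2 (Admissible Variants):** One of the following holds.

- **(A)** The splitting step is used, and $\vartheta>0$ if $p<2$.
- **(B)** The splitting step is omitted, and $g(x,\cdot)$ is convex for almost all $x$.
- **(C)** The splitting step is omitted, $p=2$, and $g(x,\cdot)$ is piecewise convex for almost all $x$. That is, a locally finite set of points, which may depend on $x$, divides $\mathbb R$ into intervals on which $g(x,\cdot)$ is convex.

Variant (A) places no further restriction on $g$. The model enters the analysis only through the next proposition. Its proof follows the descent argument of [3] and the comparison with a penalized objective in [4].

**Proposition 3.3:** *Let Assumptions 2.3 and 2.4 hold. With or without splitting, $w_k=v_k+\Delta v_k$ for all large $k$, and*
$$\sum_k\big(\|\Delta v_k\|^2+\vartheta J(\Delta v_k)+\Gamma_k\big)<\infty. \tag{4}$$
*There are $L>0$ and $\delta_k\geqslant0$ with $\sum_k\delta_k<\infty$ such that, for all large $k$,*
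$$\varphi(v_k)\leqslant\varphi(v_k+e)+L\|e\|^2+\vartheta J(e)+\delta_k\quad\text{for all }e\in V. \tag{5}$$

**Proof:** The values $\varphi(v_k)$ do not increase, so $v_k\in\mathcal N_0$. From $Q_k(\Delta v_k)\leqslant\varphi(v_k)$ we get $\frac12q^0\|\Delta v_k\|^2\leqslant M(1+\|\Delta v_k\|)$. Hence $\|\Delta v_k\|\leqslant r$ for some $r>\operatorname{diam}\mathcal N_0$. Write $\bar q=\bar q(r)$ and $\hat q_k=\hat q(v_k,\Delta v_k)\leqslant2\bar q$. By the definition of $\hat q$,
$$\varphi(v_k+\Delta v_k)\leqslant Q_k(\Delta v_k)-\tfrac12\big[(1+\tau)q^k-\hat q_k\big]\|\Delta v_k\|^2-\vartheta J(\Delta v_k). \tag{6}$$
A step can thus be rejected only if $(1+\tau)q^k\leqslant2\bar q$. Consequently the nondecreasing sequence $q^k$ has a limit $q^*\leqslant\max\{q^0,2\bar q\}$, and only finitely many steps are rejected.

Since $\hat q_k\leqslant q^{k+1}$, the bracket in (6) is at least $\tau q^*/2$ for large $k$. For these $k$,
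$$\varphi(v_{k+1})\leqslant Q_k(\Delta v_k)-\tfrac14\tau q^*\|\Delta v_k\|^2-\vartheta J(\Delta v_k)-\tfrac12\Gamma_k.$$
Inserting $Q_k(\Delta v_k)\leqslant\varphi(v_k)$ and summing gives (4). Inserting $Q_k(\Delta v_k)\leqslant Q_k(e)+\varepsilon_k$ gives (5) for $\|e\|\leqslant r$, with
$$L=\bar q+\tfrac12(1+\tau)q^*,\qquad\delta_k=\varphi(v_k)-\varphi(v_{k+1})+\varepsilon_k.$$
For $\|e\|>r$ one has $v_k+e\notin\mathcal N_0$, and (5) is trivial. ■

The central observation is that, at almost every point, the iterates accumulate in a single interval of convexity of the integrand. Put
$$K(x)=\Big[\liminf_{k\to\infty}v_k(x),\ \limsup_{k\to\infty}v_k(x)\Big]\cap\mathbb R,$$
where the limits refer to the whole sequence.

**Proposition 3.4 (Convexity on the Limit Intervals):** *Under Assumptions 2.3, 2.4 and 3.2, the function $g(x,\cdot)$ is convex on $K(x)$ for almost all $x$.*

**Proof:** In case (B) there is nothing to show. In the other cases (4) implies $\sum_kJ(\Delta v_k)<\infty$, because $J(e)\leqslant C\|e\|^2$ for $p\geqslant2$. By monotone convergence, $w_k(x)-v_k(x)\to0$ almost everywhere.

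*Case (A).* Let $n_k(x)$ be the index $n(x)$ belonging to $w_k$. If $n_k(x)=n<\infty$, then the integrand of $\Gamma_k$ at $x$ exceeds $\theta_n(x)/2>0$. By (4), these integrands are summable over $k$ for almost all $x$. Fix such an $x$ for which also $w_k(x)-v_k(x)\to0$. Each finite index occurs only finitely often, so
$$n_k(x)\to\infty. \tag{7}$$
Since $|I_n|\to0$, it follows that $v_{k+1}(x)-w_k(x)\to0$, and hence $v_{k+1}(x)-v_k(x)\to0$. Therefore every point of $K(x)$ is a cluster point of $\{v_k(x)\}$ and of $\{w_k(x)\}$.

Suppose that $I_n\subset K(x)$ and $\theta_n(x)>0$. The open set $O_n(x)$ contains the midpoint of $I_n$, so it contains $w_k(x)$ for infinitely many $k$. For these $k$ one has $n_k(x)\leqslant n$, contrary to (7). Thus $\theta_n(x)\leqslant0$ whenever $I_n\subset K(x)$. On any compact interval in the interior of $K(x)$, the piecewise linear interpolants of $g(x,\cdot)$ on the grids $2^{-i}\mathbb Z$ are therefore convex for large $i$. They converge to the continuous function $g(x,\cdot)$, which is hence convex on $K(x)$.

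*Case (C).* Since $J(e)\leqslant\|e\|^2$, we may absorb $\vartheta J$ into the quadratic term of (5). For rational $t>0$ let
$$D_t(x,u)=g(x,u)-\tfrac12g(x,u+t)-\tfrac12g(x,u-t)-Lt^2.$$
Fix a large $k$ and let $B=\{x:D_t(x,v_k(x))>0\}$. Insert $e=t\,\mathbf 1_B\operatorname{sign}\sin(2\pi mx_1)$ into (5) and let $m\to\infty$. As in Lemma 3.1, the change in $F$ tends to zero, and we obtain
$$\int_\Omega\max\{D_t(x,v_k(x)),0\}\,\mathrm dx\leqslant\delta_k.$$
So these integrands tend to zero almost everywhere, for all rational $t$ simultaneously. Again every $u\in K(x)$ is a cluster point of $\{v_k(x)\}$, and therefore $D_t(x,u)\leqslant0$. Dividing by $t$ and letting $t\to0$ shows that the left derivative of $g(x,\cdot)$ at $u$ does not exceed the right derivative. Hence the convex pieces join to a convex function on $K(x)$. ■

We use the fundamental theorem on Young measures in the following form [11, Section 3]. If $u_k\rightharpoonup u_*$ in $V$, then there are a subsequence and a measurable family of probability measures $\nu_x$ on $\mathbb R$ with mean $u_*(x)$ such that, for every Carathéodory function $f$:

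- if $\{f(\cdot,u_k)\}$ is uniformly integrable, it converges weakly in $L^1(\Omega)$ to $x\mapsto\int f(x,u)\,\mathrm d\nu_x(u)$;
- if $f\geqslant0$, then $\liminf_k\int_\Omega f(x,u_k)\,\mathrm dx\geqslant\int_\Omega\int f(x,u)\,\mathrm d\nu_x\,\mathrm dx$.

If almost all $\nu_x$ are Dirac measures, the subsequence converges in measure.

**Theorem 3.5:** *Let Assumptions 2.3, 2.4 and 3.2 hold. Then the sequence $\{v_k\}$ has weak cluster points, and each such point $v_*$ has the following properties.*

1. *One has $\varphi(v_*)\leqslant\lim_k\varphi(v_k)$. If $\varphi$ is locally Lipschitz continuous, then $\varphi$ is first-order minimal at $v_*$.*
2. *If Assumption 2.5 holds, then every subsequence that converges weakly to $v_*$ converges in the norm of $V$, and*
$$\varphi(v_*)\leqslant\varphi(v_*+e)+L\|e\|^2+\vartheta J(e)\quad\text{for all }e\in V. \tag{8}$$
*In this case $\varphi$ is first-order minimal at $v_*$ even without Lipschitz continuity.*
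3. *If Assumption 2.5 holds and $F$ is convex, then the whole sequence converges to $v_*$ in norm.*

**Proof:** Weak cluster points exist because $\mathcal N_0$ is bounded. Consider a subsequence that converges weakly to $v_*$ and generates a Young measure $\nu$. For each $l$, the Carathéodory function $\min\{1,\inf_{j\geqslant l}|u-v_j(x)|\}$ vanishes at $u=v_k(x)$ for $k\geqslant l$. Hence, for almost all $x$, the measure $\nu_x$ is carried by the cluster points of $\{v_j(x)\}$, and thus by $K(x)$. In particular, $v_*(x)\in K(x)$.

*Step 1: Test functions.* Let $A$ be the set of those $x$ for which $\nu_x$ is not a Dirac measure. For $x\in A$ there is mass on both sides of $v_*(x)$, so $v_*(x)$ is an interior point of $K(x)$. By Proposition 3.4, the function $g(x,\cdot)$ has a finite right derivative $\mu(x)$ there.

For $m\in\mathbb N$ put $\sigma(s)=\max\{0,\min\{s,m-s\}\}$ and
$$c_\pm(x)=\int\sigma\big(\pm(v_*(x)-u)\big)\,\mathrm d\nu_x(u),\qquad A_m=\{x:\min\{c_+(x),c_-(x)\}\geqslant1/m\}.$$
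The sets $A_m$ increase to $A$. For $x\in A_m$, the interval $K(x)$ contains $[v_*(x)-1/m,\,v_*(x)+1/m]$.

Fix $m$ and $H\geqslant1$. Let $h_+,h_-:\Omega\to[0,H]$ be measurable and zero on $A\setminus A_m$, and put $h=h_+-h_-$. Define
$$\beta(x,u)=\begin{cases}\dfrac{h_+(x)}{c_+(x)}\,\sigma(v_*(x)-u)-\dfrac{h_-(x)}{c_-(x)}\,\sigma(u-v_*(x)),&x\in A_m,\\[2mm] h(x)\max\{0,1-|u-v_*(x)|\},&x\notin A_m.\end{cases}$$
This is a bounded Carathéodory function with $\int\beta(x,u)\,\mathrm d\nu_x(u)=h(x)$. On $A_m$ it moves mass only towards $v_*(x)$.

Let $0<t\leqslant t_0:=1/(mH)$ and $e_k=t\beta(\cdot,v_k)$. Then $|e_k|\leqslant Ct$ and $e_k\rightharpoonup th$ in $V$. The function $g(x,u+t\beta(x,u))-g(x,u)$ vanishes for $|u-v_*(x)|\geqslant m$, so it has an integrable majorant independent of $u$. Inserting $e_k$ into (5) and passing to the limit gives
$$0\leqslant F(v_*+th)-F(v_*)+\int_\Omega\int\big[g(x,u+t\beta)-g(x,u)\big]\,\mathrm d\nu_x\,\mathrm dx+Ct^2, \tag{9}$$
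with $C$ independent of $t$.

*Step 2: Comparison with the weak limit.* For $x\notin A_m$, the inner integral in (9) equals $g(x,v_*+th)-g(x,v_*)$. For $x\in A_m$ and $u\in K(x)$ one has $t|\beta|\leqslant|u-v_*(x)|$, so $u+t\beta$ lies between $u$ and $v_*(x)$. By convexity on $K(x)$, the quantity
$$\rho_t(x,u)=\mu(x)\beta(x,u)-\frac{g(x,u+t\beta(x,u))-g(x,u)}t$$
satisfies $\rho_t\geqslant\rho_{t_0}\geqslant0$. Also $v_*(x)+th(x)\in K(x)$, and therefore
$$t\mu h\leqslant g(x,v_*+th)-g(x,v_*).$$
On $A_m$, the inner integral in (9) equals $t\mu h-t\int\rho_t\,\mathrm d\nu_x$. Altogether,
$$\varphi(v_*+th)-\varphi(v_*)\geqslant t\int_{A_m}\int\rho_{t_0}\,\mathrm d\nu_x\,\mathrm dx-Ct^2\quad\text{for }0<t\leqslant t_0. \tag{10}$$

*Step 3: The first assertion.* By (10), inequality (1) holds for every bounded $h$ that vanishes on $A\setminus A_m$ for some $m$. These directions are dense in $V$. If $\varphi$ is locally Lipschitz continuous, the left-hand side of (1) is continuous in $h$, and first-order minimality follows.

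Next choose $h_+=h_-=\mathbf 1_{A_m}$, so that $h=0$. Dividing (10) by $t$ and letting $t\to0$ gives $\rho_{t_0}(x,u)=0$ for almost all $x\in A_m$ and $\nu_x$-almost all $u$. If $0<|u-v_*(x)|<m$, then $\beta\neq0$, and the secant of $g(x,\cdot)$ between $u$ and $u+t_0\beta$ has slope $\mu(x)$. By convexity, $g(x,\cdot)$ is then affine with this slope all the way from $u$ to $v_*(x)$. Letting $m\to\infty$, we obtain for almost all $x\in A$ and $\nu_x$-almost all $u$ that
$$g(x,\cdot)\text{ is affine with slope }\mu(x)\text{ between }u\text{ and }v_*(x). \tag{11}$$
Consequently $\int g(x,u)\,\mathrm d\nu_x(u)=g(x,v_*(x))$ almost everywhere in $\Omega$. Since $g\geqslant0$, this gives $G(v_*)\leqslant\liminf G(v_k)$ along the subsequence. Hence $\varphi(v_*)\leqslant\lim\varphi(v_k)$.

*Step 4: The second assertion.* Under Assumption 2.5, statement (11) forces $A$ to be a null set. So the subsequence converges in measure.

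Suppose that $|v_k|^p$ is not uniformly integrable along it. Then, for a further subsequence, there are sets $B_k$ with $|B_k|\to0$ and $\int_{B_k}|v_k|^p\,\mathrm dx\geqslant\eta>0$. After halving $\eta$ we may assume $|v_k|\geqslant R$ on $B_k$, since $R\in L^p(\Omega)$. For $0<t\leqslant\frac12$, the functions $e_k=-tv_k\mathbf 1_{B_k}$ tend weakly to zero, and $J(e_k)\leqslant|B_k|$. Thus (2) and (5) give $\alpha t\eta\leqslant Ct^2$, which is false for small $t$.

Vitali's theorem now yields convergence in norm. The argument applies to a subsequence of any subsequence with weak limit $v_*$, which proves the convergence statement. Passing to the limit in (5) gives (8). Since $J(th)\leqslant t^s\int_\Omega|h|^s\,\mathrm dx$ with $s=\min\{p,2\}>1$, inequality (8) implies (1).

*Step 5: The third assertion.* Suppose that $v_*\neq v_{**}$ are weak cluster points. Both take their values in $K(x)$, where $g(x,\cdot)$ is convex and nowhere affine, hence strictly convex. As $F$ is convex, the function $t\mapsto\varphi(v_*+t(v_{**}-v_*))$ is strictly convex on $[0,1]$. By first-order minimality, both endpoints minimize it, which is impossible. So the weak cluster point is unique, and the second assertion gives convergence in norm. ■

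The theorem has a consequence that does not refer to any model. Ekeland's principle [12] provides almost stationary points with values close to the infimum. In our class there are exactly stationary ones, without any Palais–Smale condition. Example 2.2 shows that this fails for general smooth coercive functions.

**Corollary 3.6 (Existence of First-order Minimal Points):** *Let $\varphi$ be locally Lipschitz continuous and satisfy Assumption 2.3. For every $v\in\mathcal N_0$ there is a first-order minimal point $v_*$ with $\varphi(v_*)\leqslant\varphi(v)$.*

**Proof:** Since $\varphi$ is bounded below, the exact model $\varphi_{loc}(w;e)=\varphi(w+e)$ satisfies Assumption 2.4. Start variant (A) at $v$, with $\vartheta=1$ and $\varepsilon_k=2^{-k}$, and apply Theorem 3.5. ■

## 4. Necessity of the splitting step

In $L^2$, variant (C) handles concave kinks without splitting. We now show that smooth nonconvexity behaves differently, even if $F$ is smooth and the model is affine. Nonconvergence of a nonlocal gradient flow with a double-well integrand was proved by Park and Pego [13]. The failure below is of another kind, since the weak cluster points are not even stationary.

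We use the extension theorem of Wells [14] in the form given in [15, Section 1 and Theorem 3.4]. Let $Y$ be a subset of a Hilbert space $X$. Suppose that $f:Y\to\mathbb R$ and $P:Y\to X^*$ satisfy, for all $y,z\in Y$,
$$\|P(y)-P(z)\|_{X^*}\leqslant N\|y-z\|_X,\qquad|f(y)-f(z)-\langle P(z),y-z\rangle|\leqslant N\|y-z\|_X^2. \tag{12}$$
Then $f$ has a differentiable extension to $X$ whose derivative equals $P$ on $Y$ and has a Lipschitz constant bounded by an absolute multiple of $N$.

**Theorem 4.1:** *Let $V=L^2(0,12)$. Let $g:\mathbb R\to[0,\infty)$ be nonconvex, with Lipschitz continuous derivative and $\liminf_{|u|\to\infty}g(u)/u^2>0$. There is $\Lambda>0$ such that, for all $q^0>\Lambda$ and $\tau>0$, one can find a sequentially weakly continuous $F$ and a point $v_0$ with the following properties.*

1. *The function $\varphi=F+G$ is coercive, and $\nabla\varphi$ is Lipschitz continuous with constant $\Lambda$.*
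2. *For Algorithm 1 without splitting, with $\vartheta=\varepsilon_k=0$ and $\varphi_{loc}(v;e)=\varphi(v)+\langle\nabla\varphi(v),e\rangle$, no weak cluster point is first-order minimal.*

**Proof:** Since $g$ is superlinear and nonconvex, some affine minorant touches it at two points $a<b$ between which $g$ is not affine. Affine terms can be moved into $F$. We may thus assume that $g$ and $g'$ vanish at $a$ and $b$, and that $g(u)\geqslant\alpha u^2-C$ with some $\alpha>0$. Choose $\bar u\in(a,b)$ with $g'(\bar u)\neq0$. We first prescribe a path and then construct $F$ so that the iterates follow it.

*Step 1: Refining an oscillation.* Let $\omega$ be the function on $(0,1)$ with mean $\bar u$ that equals $a$ on an initial interval and $b$ on the rest. Put $E_1=(0,1)$, and let $E_{2n},E_{2n+1}$ be the halves of $E_n$. Then $|E_n|\leqslant2/n$, and $E_n,\dots,E_{2n-1}$ partition $(0,1)$ up to a null set.

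Let $U(n)$ consist of one rescaled copy of $\omega$ on each of these intervals, and interpolate linearly to obtain $U(t)$ for real $t\geqslant1$. During $[n,n+1]$ this function changes only on $E_n$, and elsewhere it has values in $\{a,b\}$. Moreover, $U(t)\rightharpoonup\bar u$ as $t\to\infty$.

*Step 2: A bounded curve that records the time.* Define
$$c(t)=\big(t^{-1/5},\,e^{\mathrm it^{1/5}},\,e^{\mathrm it^{2/5}},\,e^{\mathrm it^{3/5}},\,e^{\mathrm it^{4/5}},\,e^{\mathrm it}\big)\in\mathbb R\times\mathbb C^5=\mathbb R^{11}.$$
Its first two derivatives are bounded on $[1,\infty)$. We claim that
$$|c(t)-c(s)|\geqslant\tfrac1{10}\min\{t-s,\,s^{-2/5}\}\quad\text{for }1\leqslant s<t. \tag{13}$$
Put $y=s^{1/5}$, $z=t^{1/5}$ and $\eta=|c(t)-c(s)|$. We may assume $\eta\leqslant y^{-2}/10$. The first coordinate gives $z\leqslant2y$ and $z-y\leqslant2y^2\eta\leqslant\pi$. If $z^j-y^j\leqslant\pi$ for some $j\leqslant5$, then the $j$th complex coordinate gives $z^j-y^j\leqslant\pi\eta/2$. In that case
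$$z^{j+1}-y^{j+1}\leqslant(z+y)(z^j-y^j)\leqslant3\pi y\eta/2\leqslant\pi.$$
Induction up to $j=5$ yields $t-s\leqslant\pi\eta/2$, which proves (13).

Let $Z(t)\in V$ equal $U(t)$ on $(0,1)$ and the real coordinate $c_j(t)$ on $(j,j+1)$, $j=1,\dots,11$. This path is Lipschitz continuous. Let $\tilde g$ have compact support and a Lipschitz continuous derivative, with $\tilde g=g$ on $[-2,2]$. For
$$F_0(v)=-\sum_{j=1}^{11}\tilde g\Big(\int_j^{j+1}v\,\mathrm dx\Big)$$
one has $\nabla(F_0+G)(Z(t))=g'(U(t))\mathbf 1_{(0,1)}$. Let $\Lambda-1$ be a Lipschitz constant of $\nabla(F_0+G)$.

*Step 3: Values and gradients along the path.* Fix $q^0>\Lambda$ and $\tau>0$, and put $\kappa=(1+\tau)q^0$ and $t^+=t+e^{-t}$. Define
$$\begin{aligned}P(t)&=-g'(U(t))\mathbf 1_{(0,1)}-\kappa\,(Z(t^+)-Z(t)),\\ f(t)&=-\int_0^1g(U(t))\,\mathrm dx+\kappa\int_t^\infty\langle Z(s^+)-Z(s),Z'(s)\rangle\,\mathrm ds.\end{aligned}$$
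Then $f$ is locally Lipschitz continuous, $f'=\langle P,Z'\rangle$ almost everywhere, and $|f(t)|\leqslant C/t$.

Extension by zero embeds $V$ compactly into $X=H^{-1/20}(\mathbb R)$, whose dual is $X^*=H^{1/20}(\mathbb R)$. The Fourier transform shows that $\|\mathbf 1_I\|_{X^*}\leqslant C|I|^{9/20}$ for intervals $I$ of length at most one. In particular, the means over $(j,j+1)$ are continuous on $X$, and (13) gives
$$\min\{t-s,\,s^{-2/5}\}\leqslant C\|Z(t)-Z(s)\|_X. \tag{14}$$

For $t\in[n,n+1]$, the restriction of $P(t)$ to $(0,1)$ is a linear combination of a bounded number of indicators of fixed subintervals of $E_n$ and $E_{n+1}$. The coefficients are bounded and Lipschitz continuous in $t$, uniformly in $n$. On $(1,12)$, the values of $P(t)$ and $P'(t)$ are $\mathcal O(e^{-t})$, because $c'$ and $c''$ are bounded. Hence, for almost all $t$,
$$\|P(t)\|_{X^*}+\|P'(t)\|_{X^*}\leqslant Ct^{-9/20}. \tag{15}$$

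*Step 4: Extension.* By (14), $Z$ is injective. We regard $f$ and $P$ as functions on $Y=Z([t_0,\infty))$, where $t_0$ is to be chosen, and verify (12). Let $t_0\leqslant s<t$ and $D=\|Z(t)-Z(s)\|_X$.

If $t-s\leqslant s^{-2/5}$, then $t-s\leqslant CD$. By (15) and $f'=\langle P,Z'\rangle$, the left-hand sides in (12) are at most $Cs^{-9/20}D$ and $Cs^{-9/20}D^2$, respectively, for either order of the two points.

If $t-s>s^{-2/5}$, then $s^{-2/5}\leqslant CD$, and therefore
$$\|P(s)\|_{X^*}+\|P(t)\|_{X^*}\leqslant Cs^{-1/20}D,\qquad|f(s)|+|f(t)|\leqslant Cs^{-1/5}D^2.$$

Thus (12) holds with $N=Ct_0^{-1/20}$. Let $F_1$ be the extension. It is continuous on $X$ and hence sequentially weakly continuous on $V$. For large $t_0$, its gradient in $V$ has a Lipschitz constant of at most $\min\{1,\alpha\}$. With $F=F_0+F_1$, the first assertion follows.

*Step 5: The iterates.* By construction, $Z(t)-\kappa^{-1}\nabla\varphi(Z(t))=Z(t^+)$ for $t\geqslant t_0$. Start at $v_0=Z(t_0)$. Since $\hat q\leqslant\Lambda<q^0$, all steps are accepted by (6), and $q^k=q^0$. Hence $v_k=Z(t_k)$ with $t_{k+1}=t_k^+$, and $t_k\to\infty$.

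Every weak cluster point $v_*$ equals $\bar u$ on $(0,1)$. It is a strong cluster point in $X$, so $\nabla F_1(v_*)=0$ by (15). Since $\nabla F_0$ vanishes on $(0,1)$, we conclude that $\nabla\varphi(v_*)=g'(\bar u)\neq0$ there. ■

The function $g(u)=u^2/2+2\cos u+2$ satisfies both Assumption 2.5 and the hypotheses of Theorem 4.1. For the resulting objective and initial point, the method without splitting has no stationary weak cluster point. With splitting, its iterates are relatively compact in norm and all their cluster points are stationary.

## 5. A local model for a nonsmooth control problem

The outlook of [3] names nonsmooth PDE constraints as a next step. The following example uses a state equation of the type studied in [16].

**Example 5.1:** Let $d\leqslant3$ and $V=L^2(\Omega)$, and let $\mathcal A$ be the negative Dirichlet Laplacian. Let $\ell\in C^1(\mathbb R)$ be nondecreasing, with bounded and Lipschitz continuous derivative. Denote by $S(v)\in H_0^1(\Omega)$ the solution of the strongly monotone equation
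$$\mathcal Ay+\ell(y)+\max\{0,y\}=v.$$
For $y_d\in L^2(\Omega)$, $\alpha_0>0$ and a continuous $\psi\geqslant0$ of at most quadratic growth, consider
$$\varphi(v)=\frac12\|S(v)-y_d\|^2+\frac{\alpha_0}2\|v\|^2+\int_\Omega\psi(v)\,\mathrm dx.$$
The map $S$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$, and $V$ is compactly embedded in $H^{-1}(\Omega)$. Hence the first term, which we call $F$, is sequentially weakly continuous, and Assumption 2.3 holds.

Following the principle of abs-linearization, we linearize $\ell$ and retain the maximum. For $y=S(v)$ and $e\in V$, let $z\in H_0^1(\Omega)$ solve
$$\mathcal Az+\ell(y)+\ell'(y)(z-y)+\max\{0,z\}=v+e,$$
and set
$$\varphi_{loc}(v;e)=F(v)+\langle y-y_d,z-y\rangle+\frac{\alpha_0}2\|v\|^2+\alpha_0\langle v,e\rangle+\int_\Omega\psi(v+e)\,\mathrm dx.$$
Monotonicity gives $\|z-y\|_{H^1}\leqslant C\|e\|$, which implies the lower bound in Assumption 2.4. Furthermore, $z=S(v+e+r)$ with $r=\ell(z)-\ell(y)-\ell'(y)(z-y)$, and $\|r\|\leqslant C\|z-y\|_{L^4}^2\leqslant C\|e\|^2$. Therefore
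$$\varphi(v+e)-\varphi_{loc}(v;e)=\langle y-y_d,S(v+e)-z\rangle+\tfrac12\|S(v+e)-y\|^2=\mathcal O(\|e\|^2)$$
uniformly on $\mathcal N_0$. So Assumption 2.4 holds, although the model need not be convex.

If $\psi$ is piecewise affine with finitely many pieces, for instance $|u|$ or $\min\{|u|,1\}$, then variant (C) applies and no splitting is needed. For $\psi(u)=\log(1+|u|)$ or $\psi(u)=|u|^{1/2}$ one can use variant (A). Assumption 2.5 holds in all these cases. By Theorem 3.5, the iterates are relatively compact in $L^2(\Omega)$, and all cluster points are first-order minimal.

If the state equation is replaced by $\mathcal Ay=v$, then $F$ is convex and the whole sequence converges in norm. This remains true for the integrand $g(u)=(|u|-1)^2$, kept exactly in the model. With $y_d=0$, that problem has infimum zero and no minimizer.

## 6. Conclusion and outlook

For locally Lipschitz continuous sums of a weakly continuous functional and a nonnegative scalar integral functional with $p$-growth, and under a bounded level set, first-order minimality of weak cluster points does not require convex models or convex integrands. It is enough to add a local splitting step and, for $p<2$, a truncated quadratic penalty. At almost every point, the iterates then accumulate in an interval on which the integrand is convex. For nowhere affine integrands with radial growth this gives compactness in norm, and convergence of the whole sequence when $F$ is convex.

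The analysis requires approximate global solutions of the model problems with summable errors. It gives no rate of convergence and no bound on the frequency $m$ in the splitting step. Vector-valued controls and integrands that couple control and state remain to be studied.

## References

[1] Griewank A. On stable piecewise linearization and generalized algorithmic differentiation. Optim Methods Softw. 2013;28(6):1139–1178.

[2] Fiege S, Walther A, Griewank A. An algorithm for nonsmooth optimization by successive piecewise linearization. Math Program Ser A. 2018. DOI:10.1007/s10107-018-1273-5.

[3] Walther A, Weiß O, Griewank A, Schmidt S. Nonsmooth optimization by successive abs-linearization in function spaces. Appl Anal. 2020. DOI:10.1080/00036811.2020.1738397.

[4] Drusvyatskiy D, Ioffe AD, Lewis AS. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. arXiv:1610.03446.

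[5] Azmi B, Bernreuther M. On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems. arXiv:2303.01878.

[6] Wachsmuth D. Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. arXiv:1806.00297.

[7] Natemeyer C, Wachsmuth D. A proximal gradient method for control problems with nonsmooth and nonconvex control cost. arXiv:2007.11426.

[8] Friesecke G, McLeod JB. Dynamics as a mechanism preventing the formation of finer and finer microstructure. Arch Ration Mech Anal. 1996;133:199–247.

[9] Young LC. Lectures on the calculus of variations and optimal control theory. Philadelphia (PA): Saunders; 1969.

[10] Sager S, Bock HG, Diehl M. The integer approximation error in mixed-integer optimal control. Math Program. 2012;133:1–23.

[11] Müller S. Variational models for microstructure and phase transitions. In: Calculus of variations and geometric evolution problems. Berlin: Springer; 1999. p. 85–210. (Lecture Notes in Mathematics; 1713).

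[12] Ekeland I. On the variational principle. J Math Anal Appl. 1974;47:324–353.

[13] Park S, Pego RL. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281.

[14] Wells JC. Differentiable functions on Banach spaces with Lipschitz derivatives. J Differ Geom. 1973;8:135–152.

[15] Azagra D, Le Gruyer E, Mudarra C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

[16] Christof C, Clason C, Meyer C, Walther S. Optimal control of a non-smooth semilinear elliptic equation. arXiv:1705.00939.
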